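# Tight gradient complexity of tracing a strongly convex Pareto front with Lipschitz Hessians in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergou, Diouane and Kungurtsev bound the cost of solving a strongly convex multi-objective problem on a grid of $N$ weights by $O(\log\log(1/\epsilon))$ Newton iterations per weight, against $O(\log(1/\epsilon))$ gradient iterations for the naive method. This note determines how much of the gain survives when every method pays in gradients. We fix the number $m$ of objectives, bounds on their curvature and initial gradients, and a Lipschitz constant for their Hessians. For dimension $n\ge\max\{16,2m\}$, grid width $d$ and small $\epsilon\le d^4$, we find the optimal number of gradient evaluations up to a constant factor. We do the same for the number of rounds on $P\le nN/16$ processors. The lower bounds hold for all randomized methods. The naive method is optimal when $n\ge N\log(1/\epsilon)$. As $\epsilon\to0$, the optimal cost is $(1+o(1))\frac{n}{\log n}N\log\log(1/\epsilon)$, where $o(1)$ refers to large $n$.

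## 1 Introduction

We study the multi-objective problem $\min_{x\in\mathbb R^n}(f_1(x),\dots,f_m(x))$, with $m\ge2$ smooth and strongly convex objectives. As in [4], solving it means minimizing $f_\lambda=\sum_i\lambda_if_i$ for every weight in the grid
$$\Lambda=\Big\{\lambda\in(d\mathbb Z)^m:\ \lambda_i>0,\ \sum_i\lambda_i=1\Big\},$$
where $1/d\ge m+1$ is an integer. We write $k=m-1$ and $N=|\Lambda|$. Then $2\le N\le d^{-k}$, and $N$ is of order $d^{-k}$. The minimizer of $f_\lambda$ is denoted by $x(\lambda)$. A method *succeeds* if it returns points $\hat x_\lambda$ with $\|\nabla f_\lambda(\hat x_\lambda)\|\le\epsilon$ for all $\lambda\in\Lambda$. Logarithms are natural, and $\ell=\log(1/\epsilon)$.

Gradient descent, run separately for each weight, takes $O(N\ell)$ iterations. Bergou, Diouane and Kungurtsev [4] replace this by one initial solve and $O(N\log\ell)$ Newton iterations. The two counts are in different units, since a Hessian contains as many numbers as about $n/2$ gradients. On the other hand, neighboring weights have nearly the same Hessian, so its cost can be shared. This raises the question of how much can be gained from gradients alone.

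A *query* at $x$ returns the values and gradients of all objectives at $x$. A method with $P$ processors makes up to $P$ simultaneous queries in each *round*. It may be adaptive and randomized, and computation is free. Let $R_P$ be the least number of rounds in which some method succeeds with probability at least $1/2$ on every problem satisfying Assumption 3.1 below. Thus $R_1$ is the optimal number of queries. For $n\ge\max\{16,2m\}$ and small $\epsilon\le d^4$, we prove that $R_1$ is of order $N\psi(n)$, where
$$\psi(\nu)=\begin{cases}\dfrac{\ell}{\log(2+N\ell/\nu)}&\text{if }\ell\le\nu\log N,\\[3mm]\nu\,\dfrac{\log(\ell/\log N)}{\log\nu}&\text{if }\ell>\nu\log N.\end{cases}\tag{1}$$
We also determine $R_P$ for $P\le nN/16$. The range $\epsilon\le d^4$ is the one in which repeated corrector steps matter, because a single Euler–Newton step already has error $O(d^4)$ [11].

Lower bounds for a single strongly convex problem in high dimension go back to [15]. A $\log\log(1/\epsilon)$ bound for deterministic second-order methods is proved in [3], and maximal orders of root-finding iterations are studied in [7, 20]. Sampaio [17] gives lower bounds for finding one Pareto stationary point. For families of problems, Fliege [13] and Liu and Grigas [14] give upper bounds, and Pan et al. [16] bound the memory needed for warm starts. None of these works gives a lower bound on the queries for a whole grid, where one query can serve many weights and the number of queries can far exceed $n$.

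Our main tool is a lower bound for linear systems with many right-hand sides (Lemma 3.3). It uses the conditioning of a random matrix on adaptive products, as in [19], and Schur complements, as in [5]. For conjugate gradients with one right-hand side, a related product formula for the residual is used in [9]. The step we add is to track the *volume* spanned by all the residuals.

Section 2 describes the method that attains the bounds. Section 3 analyzes it and proves the matching lower bounds. Section 4 illustrates the result, and Section 5 concludes.

## 2 Path-following with shared difference Hessians

Suppose that $z$ is within $\rho$ of $x(\lambda')$. Let $H$ be the forward-difference Jacobian of $\nabla f_{\lambda'}$ at $z$, with step $\rho/\sqrt n$. It costs $n+1$ queries, which can be made simultaneously. For any nearby weight $\lambda$, we can then run the chord iteration
$$x_0=z,\qquad x_{t+1}=x_t-H^{-1}\nabla f_\lambda(x_t),\tag{2}$$
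at one query per step. Reusing a Jacobian is a classical idea, both for a single system [18, 6, 10] and in continuation [1]. What has to be chosen here is how many weights share each matrix.

Let $\Lambda_\rho\subset\Lambda$ be a smallest $\rho$-net of $\Lambda$ in the maximum norm. It has $O(\min\{N,\rho^{-k}\})$ elements and equals $\Lambda$ when $\rho<d$. Algorithm 1 follows the solutions from coarse nets to fine ones.

> **Algorithm 1: Coarse-to-fine path-following.**
>
> **Input:** Radii $1>\rho_0>\dots>\rho_p$ with $\rho_p<d$.
>
> **Output:** An approximation of $x(\lambda)$ for every $\lambda\in\Lambda$.
>
> **Initialization:** For each $\lambda\in\Lambda_{\rho_0}$, find a point within $\rho_0$ of $x(\lambda)$.
>
> For each *stage* $j=0,\dots,p-1$:
>
> **Step 1.** For each $\lambda'\in\Lambda_{\rho_j}$, form $H$ at its current point, with $\rho=\rho_j$.
>
> **Step 2.** For each $\lambda\in\Lambda_{\rho_{j+1}}$, take a nearest $\lambda'\in\Lambda_{\rho_j}$ and make $T_j=\lceil2\log\rho_{j+1}/\log\rho_j\rceil$ steps of (2).

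The number of rounds in stage $j$ is at most
$$\big\lceil(n+1)|\Lambda_{\rho_j}|/P\big\rceil+T_j\big\lceil|\Lambda_{\rho_{j+1}}|/P\big\rceil.\tag{3}$$

## 3 Characterizing the gradient complexity

We first fix the problem class. Vector norms are Euclidean unless marked otherwise, matrix norms are operator norms, and $B(z,r)$ is an open ball.

**Assumption 3.1.** *Constants $0<c<L$ and $M,G>0$ are given. Each $f_i$ is twice continuously differentiable, and for all $x,y$,*
$$cI\preceq\nabla^2f_i(x)\preceq LI,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|,\qquad\|\nabla f_i(0)\|\le G.$$

Only the first condition is listed in [4]. The second is the usual hypothesis for quadratic convergence of Newton's method, and the third fixes the scale. Adding them makes the lower bounds stronger.

A *constant* depends only on $m,c,L,M,G$. The symbols $O$, $\lesssim$ and $\asymp$ hide such constants. Our standing conditions are
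$$n\ge\max\{16,2m\},\qquad1\le P\le nN/16,\qquad\epsilon\le\min\{\epsilon_0,d^4\},\tag{4}$$
where $\epsilon_0>0$ is a sufficiently small constant. Put
$$\nu=n\min\{1,N/P\},\qquad\Phi=\max\{1,N/P\}\,\psi(\nu),\qquad\Sigma=\log\big(2+\min\{n,\log N\}\big).$$
Then $\nu\ge16$ and $\max\{1,N/P\}=nN/(P\nu)$.

The first expression in (1) increases with $\ell$. At $\ell=\nu\log N$ it lies in $[\nu/2,\nu]$, because $N\le2+N\log N\le N^2$. Since $\ell\gtrsim\log N$, we also have $\psi(\nu)\gtrsim1$.

The first two lemmas give the upper bound.

**Lemma 3.1.** *Let Assumption 3.1 hold. There is a constant $C_1\ge2$ with the following property. If $\rho\le\rho_*:=\min\{C_1^{-2},1/L\}$, $\|\lambda-\lambda'\|_\infty\le\rho$ and $\|z-x(\lambda')\|\le\rho$, then the iterates (2) satisfy*
$$\|x_t-x(\lambda)\|\le(C_1\rho)^{t+1}\le\rho^{(t+1)/2}.$$

**Proof.** Strong convexity gives $\|x(\lambda')\|\le G/c$, and then
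$$c\|x(\lambda)-x(\lambda')\|\le\|\nabla f_\lambda(x(\lambda'))\|\le m\rho\,G(1+L/c).$$
So $\|z-x(\lambda)\|\le C'\rho$ for a constant $C'$.

Each column of $H-\nabla^2f_{\lambda'}(z)$ has norm at most $M\rho/(2\sqrt n)$, so this matrix has norm at most $M\rho/2$. If $M\rho\le c$, it follows that $\|H^{-1}\|\le2/c$. Moreover, within distance $C'\rho$ of $x(\lambda)$,
$$\|H-\nabla^2f_\lambda(x)\|\le C''\rho,\qquad C''=M/2+mL+2MC'.$$
Now $x_{t+1}-x(\lambda)=H^{-1}(H-\bar H)(x_t-x(\lambda))$, where $\bar H$ is the mean of $\nabla^2f_\lambda$ on the segment from $x(\lambda)$ to $x_t$. The claim follows by induction with $C_1=\max\{2,C',2C''/c\}$. ∎

**Lemma 3.2.** *Under Assumption 3.1 and (4), a deterministic method succeeds in $O(\Phi+\Sigma)$ rounds.*

**Proof.** Put $\ell_1=\min\{\ell,\nu\log N\}$ and $X=N\ell_1/\nu$. If $X\le1$, then $\ell_1=\ell$ and $\psi(\nu)\asymp\ell$, so gradient descent for each weight suffices.

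Let $X>1$. By Lemma 3.1, Algorithm 1 succeeds whenever $\rho_0\le\rho_*$ and $\rho_p\le\rho_*\epsilon$. We have $\ell_1/\log(2+X)\le\psi(\nu)$, and hence
$$\frac nP\sqrt{2+X}\lesssim\frac nP\,\frac X{\log(2+X)}\le\Phi.\tag{5}$$
Let $\bar\rho=\rho_*(2+X)^{-1/(2k)}$, so that $\bar\rho\ge\rho_*N^{-1/k}>\rho_*e^{-\ell_1}$. We choose the radii in three phases.

*Phase 1.* Take $\rho_0\in(\rho_*^2,\rho_*]$ such that repeated squaring reaches $\bar\rho$, and use these squares as radii. Initialization by gradient descent takes $O(1)$ rounds. Summing (3) as a geometric series and using (5), the cost is $O(\Phi)$ plus a constant for each stage. There are $O(\log(2+\log N))$ stages.

*Phase 2.* Go from $\bar\rho$ to $\rho_*e^{-\ell_1}$ in one stage. Here $T_j\lesssim1+\ell_1/\log(2+X)$, so (3) and (5) give $O(\Phi)$ rounds.

*Phase 3.* If $\ell>\ell_1$, make $\lceil\log(\ell/\ell_1)/\log\nu\rceil\le\psi(\nu)/\nu$ stages with $\rho_{j+1}=\rho_j^\nu$. Each takes $O(\nu\max\{1,N/P\})$ rounds, for a total of $O(\Phi)$.

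It remains to account for the number of stages in Phase 1. It is $O(\Phi)$ if $P\le\sqrt N$. It is $O(\Sigma)$ if $\log N\le C_2n$, where $C_2$ is a large constant.

In the remaining case, spend one round querying a net of the ball $\|x\|\le G/c$ with at most $P$ points and mesh $O(N^{-1/(2n)})$. For each $\lambda$, the net point with the smallest $\|\nabla f_\lambda\|$ is within $O(N^{-1/(2n)})$ of $x(\lambda)$. This distance is at most $N^{-1/(4n)}$ when $C_2$ is large. We may therefore skip the stages of Phase 1 with $\rho_{j+1}\ge N^{-1/(4n)}$, and only $O(\log n)=O(\Sigma)$ remain. ∎

We turn to lower bounds, beginning with linear systems. Let $W=(\Xi+\Xi^\top)/(8\sqrt n)$, where $\Xi$ is an $n\times n$ matrix of independent standard normal entries. The bound $\mathbb E\|\Xi\|\le2\sqrt n$ [8] gives $\Pr(\|W\|\le1)\ge1/2$. Let $\mathcal E_n$ be the law of $W$ conditioned on $\|W\|\le1$.

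A *probe* of a matrix is a deterministic adaptive procedure that, at each step, chooses some vectors and receives their products with the matrix.

**Lemma 3.3.** *Let $A=A_0+\delta E$, where $E\sim\mathcal E_n$, $A_0$ is fixed and symmetric, $\delta>0$, and $\|A_0-I\|+\delta\le1/2$. Let $b_1,\dots,b_J$ be fixed orthonormal vectors. Consider a probe of $E$ with at most $T$ steps and at most $q\le n-J-2$ vectors in total, and let $U$ be their span. Suppose that either $J=1$ or each step uses one vector. Then for all $\eta>0$,*
$$\Pr\Big(\max_j\operatorname{dist}(A^{-1}b_j,U)\le\eta\Big)\le2\Big(\frac{3\eta}2\Big)^JK^T,\qquad K=\frac{17}\delta\sqrt{\frac n{n-q-J-1}}.$$

**Proof.** Replace $E$ by $W$, extending the probe arbitrarily within its limits. It suffices to prove the bound without the factor 2, for the event intersected with $\{\|W\|\le1\}$.

*Residuals.* At a given time, let $U$ be the span of the vectors chosen so far. Let $g_j=b_j-Ay_j$, where $y_j\in U$ is such that $g_j\perp U$. These Galerkin residuals are determined by the answers received. Let $v$ be the $J$-dimensional volume that they span. Initially $v=1$.

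Given the answers, the compression of $W$ to $U^\perp$ is a centered Gaussian symmetric matrix with the original entry variances. This follows by induction on the steps, since the law of $W$ is orthogonally invariant and its entries on and above the diagonal are independent. Let $S$ be the Schur complement of $A$ on $U^\perp$. It equals a known matrix plus $\delta$ times that compression.

Suppose the next step enlarges $U$ to $U'=U\oplus V$, with $V\perp U$. Use indices 1 and 2 for the components in $V$ and in $U'^\perp$. Block elimination shows that each residual $g=(g^{(1)},g^{(2)})$ becomes
$$g'=g^{(2)}-S_{21}S_{11}^{-1}g^{(1)}.\tag{6}$$
Call the step *regular* if $\|S_{11}-I\|\le1/2$ and $\|S_{21}\|\le1/2$. Regularity is determined by the answers, and all these quantities are well defined as long as the steps are regular. If $\|W\|\le1$, every step is regular. Indeed, $S^{-1}$ is then a compression of $A^{-1}$, so $\|S-I\|\le1/2$.

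*One step.* Suppose that all earlier steps were regular and $v>0$. We claim that the new volume $v'$ satisfies
$$\mathbb E\big[\mathbf 1_{\text{regular}}\;v/v'\ \big|\ \text{earlier answers}\big]\le K.\tag{7}$$
The map (6) is linear, so $v'/v$ does not depend on the basis chosen for the span of the residuals. Since $J=1$ or $\dim V\le1$, we can take an orthonormal basis in which only the first vector $g$ has a component in $V$. The other $J-1$ vectors are unchanged by (6).

Let $\Pi$ be the projection onto their orthogonal complement in $U'^\perp$. Its range has dimension $n'\ge n-q-J+1\ge3$, and $\Pi g^{(2)}=g^{(2)}$. With $w=S_{11}^{-1}g^{(1)}$, we get
$$v'/v=\|g^{(2)}-\Pi S_{21}w\|.$$
If $\|g^{(1)}\|\le1/2$, a regular step has $\|w\|\le1$. Then $v'/v\ge(\sqrt3-1)/2>1/K$.

If $\|g^{(1)}\|>1/2$, condition also on $S_{11}$. We may assume $\|S_{11}-I\|\le1/2$, so that $\|w\|\ge1/3$. The entries of $S_{21}$ are still independent Gaussians of variance $\delta^2/(32n)$. Hence $v'/v$ has the law of $\|a+\sigma\zeta\|$, where $a$ is fixed, $\zeta$ is standard normal in $\mathbb R^{n'}$, and $\sigma\ge\delta/(17\sqrt n)$.

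Among balls of a given radius, the centered one has the largest standard Gaussian measure [2]. Therefore
$$\mathbb E\|a+\sigma\zeta\|^{-1}\le\sigma^{-1}\big(\mathbb E\|\zeta\|^{-2}\big)^{1/2}=\frac1{\sigma\sqrt{n'-2}}\le K.$$
This proves (7), and shows that $v'>0$ almost surely after a regular step.

*Conclusion.* Iterating (7) gives $\mathbb E[\mathbf 1_{\text{all steps regular}}/v]\le K^T$ at the end of the probe. If $\|W\|\le1$, then $y_j$ is the best approximation of $A^{-1}b_j$ from $U$ in the $A$-norm, so
$$\|g_j\|\le\|A\|\operatorname{dist}(A^{-1}b_j,U).$$
On the event in question, Hadamard's inequality then gives $v\le(3\eta/2)^J$. Markov's inequality finishes the proof. ∎

We now place such systems inside multi-objective problems. Take
$$f_i(x)=\tfrac12\|x\|^2-x_i+h(x)\quad(i\le k),\qquad f_m(x)=\tfrac12\|x\|^2+h(x).$$
Then $\nabla f_\lambda(x)=x-\bar\lambda+\nabla h(x)$, where $\bar\lambda=(\lambda_1,\dots,\lambda_k,0,\dots,0)$. The points $\bar\lambda$ are at least $d$ apart.

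Fix a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. A *bump* with center $z$, radius $r\le1$, symmetric matrix $E$ and vector $b$, where $\|E\|,\|b\|\le1$, is the function
$$x\mapsto\gamma\,\chi\Big(\frac{\|x-z\|^2}{r^2}\Big)\Big(\frac r2(x-z)^\top E(x-z)-r^2b^\top(x-z)\Big).$$
It vanishes, with its derivatives, outside $B(z,2r)$. For $j\le3$, its $j$th derivative has norm at most $C_\chi\gamma r^{3-j}$, where $C_\chi$ does not depend on $n$. Its third derivative vanishes outside the shell $r<\|x-z\|<2r$. Its value and gradient at $x$ can be computed from the single product $E(x-z)$.

In each construction below, $h$ is a finite sum of bumps. Every point lies in at most two shells, and the radii of the bumps whose balls $B(z,2r)$ contain it sum to at most 2. So the first three derivatives of $h$ are bounded by $2C_\chi\gamma$.

Put $\mu=(c+L)/2$ and $a=G/(2\mu)$. For a sufficiently small constant $\gamma\le1/100$, the functions $\mu a^2f_i(x/a)$ satisfy Assumption 3.1. We fix such a $\gamma$ and work in the unscaled variables. There, success implies
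$$\|\hat x_\lambda-x(\lambda)\|\le C_0\epsilon,\qquad C_0=1/(ac).$$

The first construction shows that Hessians cannot be shared more effectively than in Algorithm 1.

**Lemma 3.4.** *Under (4),*
$$R_P\gtrsim\max\{1,N/P\}\,\min\Big\{\nu,\ \frac\ell{\log(2+N\ell/\nu)}\Big\}.$$

**Proof.** Let $\tau$ be $\alpha$ times the minimum above, where the constant $\alpha\le1/8$ is chosen below. Then $\tau+2\le\min\{\nu/4,\ell\}$.

*The instance.* The points $\bar\lambda$ include the cube $d\{1,\dots,w\}^k\times\{0\}$, where $w=\lfloor(1/d-1)/k\rfloor$ and $w^k\asymp N$. Let $u\ge1$ be the largest integer with
$$u\le w,\qquad u^k(\tau+2)\le\nu/4.$$
Maximality gives $u^k\gtrsim\min\{N,\nu/\ell\}$.

Put $r=kud\le1$. Inside the cube, choose $s\ge(w/(8ku))^k$ subcubes of $u^k$ points each, with centers at least $4r$ apart. Call them *blocks*. Then $su^k\ge2\beta N$ for a constant $\beta\in(0,1)$.

At the center $z$ of each block, put a bump of radius $r$ with $b=0$. Its matrix $E$ is zero on the first $k$ coordinates and has law $\mathcal E_{n-k}$ on the others, independently for each block.

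At each point $\bar\lambda$ of a block, put a bump of radius $d/4$ with zero matrix and vector $b_\lambda$. Within a block, the $b_\lambda$ are distinct coordinate vectors among the last $n-k$.

With $\delta=\gamma r$, the gradient of $f_\lambda$ on $B(\bar\lambda,d/4)$ is $(I+\delta E)(x-\bar\lambda)-\gamma(d/4)^2b_\lambda$. Its zero lies in that ball, so
$$x(\lambda)=\bar\lambda+\gamma(d/4)^2(I+\delta E)^{-1}b_\lambda.\tag{8}$$
Since $\delta^k\gtrsim u^k/N\gtrsim\min\{1,\nu/(N\ell)\}$, we have $\log(34/\delta)\lesssim\log(2+N\ell/\nu)$, with a constant independent of $\alpha$. We choose $\alpha$ so that $(34/\delta)^\tau\le\epsilon^{-1/8}$.

*The reduction.* Suppose a method uses at most $\beta\tau\max\{1,N/P\}$ rounds. It then makes at most $\beta\tau nN/\nu$ queries. So at least half of the disjoint balls $B(z,2r)$ receive at most $q_0=u^k\tau n/\nu$ queries each. Call a block *cheap* if its ball receives at most $q_0$ queries and all of its outputs are within $C_0\epsilon$ of their targets.

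Fix a block, and condition on the other matrices and on the method's random choices. We obtain a probe of $E$ by simulating the method, with one product for each query in $B(z,2r)$. The probe stops if the number of these queries would exceed $q_0$. Otherwise it ends by also choosing the last $n-k$ coordinates of the outputs for $J$ fixed weights of the block, as follows.

- If $P\le N$, take $J=u^k$ and use one vector per step. Here $q_0=J\tau$.
- If $P>N$, take $J=1$ and use one step per round.

In both cases there are at most $J(\tau+1)$ steps and at most $q=\lfloor q_0\rfloor+J$ vectors, and $q+J\le n/4$. Since $n\ge2m$, Lemma 3.3 applies in dimension $n-k$ with $K\le34/\delta$.

By (8), a cheap block produces the event of that lemma with $\eta=16C_0\epsilon/(\gamma d^2)$. Using $\delta\ge\gamma d$ and $\epsilon\le d^4$, its probability is at most
$$2\Big(\tfrac32\,\eta\,(34/\delta)^{\tau+1}\Big)^J\le2\big(C\epsilon^{7/8}d^{-3}\big)^J\le2\big(C\epsilon^{1/8}\big)^J\le\tfrac18,$$
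where $C$ is a constant and $\epsilon_0$ is small. Success makes at least half of the blocks cheap. By Markov's inequality, it has probability at most $1/4$. ∎

For higher accuracy we nest the bumps. Nesting is a standard device, used for example in one dimension in [12]. Here each level hides a new matrix.

A *tower* at $\lambda$ has radii $r_0\le1/4$ and $r_{i+1}=r_i^\omega$, where $\omega\ge2$. Its depth $D$ is the largest integer with $r_D\ge C_0\epsilon$, or 0 if there is none. For $0\le i<D$, *level* $i$ is the bump with data $z_i,r_i,E_i,b_i$, where
$$z_0=\bar\lambda,\qquad A_i=I+\gamma\sum_{j\le i}r_jE_j,\qquad z_{i+1}=z_i+\gamma r_i^2A_i^{-1}b_i.$$
Write $\mathcal B_i=B(z_i,2r_i)$. We have $\gamma\sum_jr_j\le1/2$ and $\mathcal B_{i+1}\subset B(z_i,r_i)$.

By induction, with levels $0,\dots,i$ present, $\nabla f_\lambda(x)=A_i(x-z_{i+1})$ on $B(z_i,r_i)$. Hence $x(\lambda)=z_D$. If $D\ge1$, a successful output lies in $\mathcal B_D$. For small $\epsilon_0$, the definition of $D$ gives
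$$\omega^{D+1}\log(1/r_0)\ge\ell/2.\tag{9}$$
When discussing towers, we count the $N$ outputs as an extra round of queries. We order all queries by round, and by processor within a round.

**Lemma 3.5.** *Put a tower at every weight, with $r_0\le d/4$, $b_i=e_1$, and independent matrices $E_i\sim\mathcal E_n$. Fix positive integers $q\le n-3$ and $T$.*

*Say that level $i$ of a tower* owns *the queries in $\mathcal B_i$ that precede the first query in $\mathcal B_{i+1}$. Call the level* easy *if that first query exists, the level owns fewer than $q$ queries, and these together with that first query occupy at most $T$ rounds. Then, for every method,*
$$\Pr(\text{level }i\text{ is easy})\le\frac6\gamma\,r_i^{\omega-2}\Big(\frac{17}{\gamma r_i}\sqrt{\frac n{n-q-2}}\Big)^T.$$

**Proof.** Condition on the other towers, on $E_0,\dots,E_{i-1}$, and on the method's random choices. Simulate the method with the deeper levels of this tower deleted. The answers change only in $\mathcal B_{i+1}$. So the two runs make the same queries up to and including the first one in $\mathcal B_{i+1}$.

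The simulation is a probe of $E_i$. It uses the vector $x-z_i$ for each query $x\in\mathcal B_i$, and one step for each round containing such queries. Stop it after $q$ vectors or $T$ steps. If the level is easy, then
$$\operatorname{dist}(A_i^{-1}e_1,U)\le\frac{2r_{i+1}}{\gamma r_i^2}.$$
Apply Lemma 3.3 with $J=1$ and $\delta=\gamma r_i$. ∎

The queries owned by level $i$ lie in $\mathcal B_i\setminus\mathcal B_{i+1}$, and different towers are disjoint. Thus no query has two owners. We can now prove the main result.

**Theorem 3.1.** *For the class of Assumption 3.1, and under (4),*
$$R_P\asymp\max\{1,N/P\}\;\psi\big(n\min\{1,N/P\}\big)+\log\big(2+\min\{n,\log N\}\big).$$
*In particular, $R_1\asymp N\psi(n)$. The upper bound is attained by a deterministic method.*

**Proof.** Lemma 3.2 gives the upper bound. Consider a method that succeeds with probability at least $1/2$ in $R$ rounds. We show that $R\gtrsim\Phi$ and $R\gtrsim\Sigma$.

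*The term $\Phi$.* If $\ell\le\nu\log N$, this is Lemma 3.4. Otherwise that lemma gives $R\gtrsim nN/P$. Use Lemma 3.5 with
$$q=\lfloor n/2\rfloor,\qquad T=\lceil\nu\rceil,\qquad\omega=2T+4,\qquad r_0=\gamma d/34.$$
The base of the $T$th power there is at most $r_i^{-2}$. So each level is easy with probability at most $6r_i^2/\gamma\le1/8$.

Suppose $D\ge1$. By Markov's inequality, some successful run has at least $ND/2$ levels that are not easy. At most $(PR+N)/q$ levels own $q$ or more queries. Any other level that is not easy occupies more than $T$ rounds with at most $q$ queries.

If $P\le N$, this is impossible, because $T=n>q$. If $P>N$, the first visits to $\mathcal B_i$ and $\mathcal B_{i+1}$ for such a level are at least $T$ rounds apart. So there are at most $NR/T\le PR/n$ such levels. As $q\ge n/3$, in both cases
$$ND/2\le(4PR+3N)/n,$$
and hence $R\ge nND/(16P)$.

Together with Lemma 3.4, this gives $R\gtrsim(nN/P)(D+1)$, also when $D=0$. Since $\omega\le\nu^2$ and $\log(1/r_0)\lesssim\log N$, inequality (9) yields $D+1\gtrsim\log(\ell/\log N)/\log\nu$. Thus $R\gtrsim\Phi$.

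*The term $\Sigma$.* Use a single tower with $\omega=4$, $r_0=\gamma N^{-1/n}/8$ and $E_i=0$. Let the $b_i$ be independent and uniform in the unit ball.

Condition on the earlier levels and on the method's random choices. The queries of the first round that visits $\mathcal B_i$ are then fixed, while $z_{i+1}$ is uniform in $B(z_i,\gamma r_i^2)$. That round has at most $nN\le2^nN$ queries. So it also visits $\mathcal B_{i+1}$ with probability at most
$$2^nN(2r_i^2/\gamma)^n\le r_i.$$
These probabilities sum to less than $1/2$. Hence, if $D\ge1$, some successful run first visits $\mathcal B_0,\dots,\mathcal B_D$ in distinct rounds. This gives $R\ge D$. By (9),
$$4^{D+1}\gtrsim\frac{\log N}{1+(\log N)/n}\gtrsim\min\{n,\log N\}.$$
Since $R\ge1$ by Lemma 3.4, we obtain $R\gtrsim\Sigma$.

Finally, for $P=1$ we have $\Sigma\lesssim N\lesssim\Phi$. ∎

In the limit of high accuracy, the same construction gives the leading constant for large $n$.

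**Theorem 3.2.** *Fix $d$ and $n\ge\max\{16,2m\}$. For the class of Assumption 3.1,*
$$\frac{n-3}{\log n}\le\liminf_{\epsilon\to0}\frac{R_1}{N\log\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{R_1}{N\log\log(1/\epsilon)}\le\min_{T\in\{1,2,\dots\}}\frac{n+T}{\log(T+1)}.$$
*Both outer expressions equal $(1+o(1))\,n/\log n$ as $n\to\infty$.*

**Proof.** In this proof, constants may also depend on $n$, $d$ and $T$. Apply Lemma 3.5 with $q=T=n-3$ and $\omega=n$. Level $i$ is easy with probability $O(r_i)$. Choose $r_0$, independently of $\epsilon$, so that these probabilities sum to less than $1/2$ over all levels and towers.

Some successful run then has no easy level, so every level owns at least $n-3$ queries. Hence $R_1+N\ge ND(n-3)$. By (9), $D\ge\log\ell/\log n-O(1)$, which proves the lower bound.

For the upper bound, treat each weight separately. Gradient descent reaches distance $\rho=\rho_*/2$ in $O(1)$ queries. One difference Hessian and $T$ chord steps cost $n+T$ queries. By Lemma 3.1, they replace the error bound $\rho$ by $\rho'=(C_1\rho)^{T+1}$, and $C_1^2\rho'\le(C_1^2\rho)^{T+1}$. So $\log\ell/\log(T+1)+O(1)$ such cycles suffice. This is Shamanskii's scheme [18, 6]. The choice $T=\lceil n/\log n\rceil$ gives the last assertion. ∎

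**Remark 3.1.** It is suggested in [4, Remark 3.1] that path-following has perfect parallel speedup while $P\le N$. In the gradient model, Theorem 3.1 gives $R_P\asymp R_1/P+\Sigma$ in this range. The speedup is therefore perfect, up to constants, for $P\le N/\Sigma$, but it can fail at $P=N$. For $N<P\le nN/16$, the extra processors affect the main term like a reduction of the dimension from $n$ to $nN/P$.

## 4 Illustration

To show the effect of the dimension, take $\epsilon=d^4$ and let $d\to0$. Then $\ell\asymp\log N$, and Theorem 3.1 gives the following orders.

| Dimension $n$ | Gradients per weight, $R_1/N$ | Rounds with $P=N$ |
|---|---|---|
| fixed | $1$ | $1$ |
| $\lceil\sqrt N\rceil$ | $1$ | $\log\log N$ |
| $N$ | $\log N/\log\log N$ | $\log N/\log\log N$ |
| at least $N\log N$ | $\log N$ | $\log N$ |

The naive method uses $O(\log N)$ gradients per weight in every row. Forming a difference Hessian at every weight uses at least $n$. In the second row, sharing Hessians improves on both bounds by an unbounded factor. In the last row, no gradient method improves on the naive one by more than a constant factor.

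## 5 Conclusion

We determined the gradient complexity of the grid problem of [4], for objectives with Lipschitz Hessians and parameters in the range (4). The $\log\log(1/\epsilon)$ cost per weight cannot be improved, and in gradients it carries a factor asymptotic to $n/\log n$. At moderate accuracy, the largest possible gain over the naive bound is of order $\log(2+N\ell/n)$, and sharing difference Hessians attains it. We have not tracked the dependence on $m$ or on the constants of Assumption 3.1, including the condition number $L/c$.
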